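# The price of missing not at random for nonparametric density estimation based on censored lifetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of recording a censored lifetime depends on its value, consistent density estimation is usually considered impossible without extra information. We find the price of not knowing the missing mechanism, up to constant factors and for each density separately. Censoring is independent, and the density is bounded away from zero and infinity on the interval of estimation. The unknown availability likelihood and censoring density are positive there and have $\beta\ge2$ derivatives, with known $\beta$ and known bounds.

The price is the value of a convex problem defined by the hazard rate, and it can be estimated from the data up to constant factors. It bounds the mean squared distance between a data-driven estimator and the oracle who knows the mechanism. Under a mild nondegeneracy condition it is also a local minimax lower bound. It vanishes asymptotically exactly when the density has $\beta-1$ derivatives on no subinterval.

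For hazard rates of exact Hölder smoothness $\alpha<\beta-1$, which form an open dense set, we obtain the minimax rate. For large $\beta$ the oracle's maximal risk is matched, constant included. We also give confidence intervals for the survival function that are valid with or without identification and have optimal order of length at every nondegenerate model.

*Keywords:* Identification, Integrated squared error, Local minimax, Missing data, Oracle, Survival analysis.

## 1. Introduction

This paper concerns estimation of the density of a lifetime $T$ on a finite interval when the observations are right censored and may be missing not at random (MNAR). The criterion is the mean integrated squared error (MISE). The goal is a benchmark for this setting: a lower bound at each underlying density and a data-driven estimator that attains it. Subsection 1.1 recalls related work, and Subsection 1.2 describes the model and the contribution.

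### 1.1. Review of known results

Efromovich and Fuksman (2024) studied censored lifetimes whose availability is either completely random or determined by the indicator of censoring. They showed that a weighted series estimator retains the classical rate $n^{-2\alpha/(2\alpha+1)}$ for $\alpha$-smooth densities, and they found the sharp constant in the first case. Two of their findings motivate our work. Rougher densities are less sensitive to missingness, and censored observations contribute vanishing Fisher information because they depend on the density only through its integral. They regard consistent estimation under MNAR as impossible and ask what additional information would permit it.

Some restriction is needed, because an MNAR model has a missing at random counterpart with the same fit (Molenberghs et al., 2008). Known remedies include an instrumental variable (D'Haultfœuille, 2010; Breunig, Mammen and Simoni, 2018) and a parametric outcome distribution (Miao, Ding and Geng, 2016). One may also bound the departure from random missingness (Ma et al., 2024). For censored data, Hu, Lawless and Suzuki (1998) use a known censoring distribution. The preprint arXiv:2612.11229 treats nonrandomly missing censoring times with the help of potential censoring times of uncensored subjects. We use none of these sources of information.

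Several ideas come from other fields. In spatial regression, a rough exposure can be separated from a smooth confounder (Paciorek, 2010; Datta and Stein, 2025). In linear models over convex classes, linear procedures give nearly optimal estimates and confidence intervals for linear functionals (Donoho, 1994; Armstrong and Kolesár, 2018). Over ellipsoids, the minimax risk is characterized by a least favorable covariance (Pathak, Wainwright and Xiao, 2024). We also use smoothing at two scales as in Fan and Zhang (1999), and a genericity argument like that of Giné and Nickl (2010). The new ingredient is an exact linear structure of the MNAR censored model, which governs both the lower and the upper bound.

### 1.2. Considered model, terminology and notations

Let $C$ be the censoring lifetime, $V:=\min(T,C)$ and $\Delta:=1(T\le C)$. The availability $A$ is Bernoulli with unknown availability likelihood
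$$w(t,\delta):=\mathbb P(A=1\mid V=t,\Delta=\delta).$$
A sample of size $n$ is observed from $(AV,\Delta,A)$, the *partial* missing model, or from $(AV,A\Delta,A)$, the *complete* missing model. All results hold for both. The interval of estimation is $[0,1]$.

Write $f$, $S$, $\lambda:=f/S$ and $\Lambda:=-\ln S$ for the density, survival function, hazard rate and cumulative hazard of $T$. The density and survival function of $C$ are $f^C$ and $S^C$. For independent $T$ and $C$, the recorded uncensored and censored lifetimes have subdensities
$$p_1=w(\cdot,1)\,S^Cf,\qquad p_0=w(\cdot,0)\,f^CS. \tag{1}$$

Here is why censoring helps. A burst of failures depletes the risk set, so a spike in $p_1$ is accompanied by a drop in $p_0$. The spike counts only recorded failures, whereas the drop reflects all failures. A smooth mechanism cannot imitate an abrupt drop, so comparing the two reveals how many failures were missed.

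Section 2 quantifies this effect for an arbitrary bounded positive density. Section 3 evaluates the resulting price for particular densities. Proofs are in Section 4, and Section 5 concludes.

The symbol $\|\cdot\|$ denotes the norm of $L^2:=L^2[0,1]$, of another Hilbert space, or of an operator. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. The Sobolev space $W^k$ on $[0,1]$ has norm $\|g\|_k^2:=\sum_{j\le k}\|g^{(j)}\|^2$. We fix $t_0\in(0,1]$ for estimating $S(t_0)$. Generic positive constants $B$ and $c$ depend only on $t_0$ and on the parameters $\beta,L,\alpha$ introduced below. We write $a\asymp b$ if $cb\le a\le Bb$.

## 2. Theory

We begin with the assumptions and the lower bound, and then construct the estimators.

### 2.1. Lower bound

Fix an integer $\beta\ge2$ and $L>1$.

**Assumption 1.** *The continuous lifetimes $T$ and $C$ are independent, and $S^C(1)\ge1/L$. On $[0,1]$, each of $w(\cdot,0)$, $w(\cdot,1)$ and $f^C$ is at least $1/L$ and has $W^\beta$-norm at most $L$.*

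**Assumption 2.** *On $[0,1]$ we have $1/L\le f\le L$, and $S(1)\ge1/L$.*

Denote this class of models by $\mathcal M(\beta,L)$. It requires no smoothness of $f$. The next nondegeneracy condition is used only for lower bounds.

**Assumption 3.** *Everywhere $w\le1-1/L$, and $\mathbb P(V>1,\Delta=\delta)\ge1/L$ for $\delta=0,1$.*

Let $J$ and $K$ be bounded operators on a Hilbert space, with $K$ taking values in $L^2$ and $J$ in $L^2$ or $\mathbb R$. Set
$$\mathcal R_n(J,K):=\min_M\big\{\|J-MK\|^2+n^{-1}\|M\|_{HS}^2\big\}, \tag{2}$$
where $M$ ranges over Hilbert–Schmidt operators. The criterion is strongly convex, so its minimizer is unique and depends continuously on $(J,K)$.

For $\xi=(\rho,g)\in W^\beta\times W^\beta$ define
$$(K\xi)(t):=\rho(t)-\int_0^tg\lambda,\qquad J_f\xi:=g\in L^2,\qquad J_S\xi:=\int_0^{t_0}g\lambda. \tag{3}$$
The *prices of MNAR* for the density and for $S(t_0)$ are
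$$R_n(f):=\mathcal R_n(J_f,K),\qquad r_n(f):=\mathcal R_n(J_S,K).$$
They do not depend on $w$ or $f^C$.

To see where $K$ comes from, fix a model, called the anchor. Keep $f^C$ on $[0,1]$ and perturb the other functions there:
$$\lambda_\xi:=(1+g)\lambda,\qquad w_\xi(\cdot,0):=e^\rho w(\cdot,0),\qquad w_\xi(\cdot,1):=\frac{e^\rho w(\cdot,1)}{1+g}. \tag{4}$$
Both subdensities in (1) are then multiplied by exactly $e^{K\xi}$.

**Theorem 1.** *Let the anchor satisfy Assumptions 1–3. There is $\tau_0=\tau_0(\beta,L)\in(0,1]$ such that, for $\|\xi\|\le\tau_0$, the functions (4) extend to a model $P_\xi\in\mathcal M(\beta,2L)$ with $R_n(f_\xi)\asymp R_n(f)$ and $r_n(f_\xi)\asymp r_n(f)$. For all $n$ and $\tau\le\tau_0$,*
$$\inf_{\tilde f}\sup_{\|\xi\|\le\tau}\mathbb E_\xi\|\tilde f-f_\xi\|^2\ge c\tau^2R_n(f),\qquad
\inf_{\tilde S}\sup_{\|\xi\|\le\tau}\mathbb E_\xi(\tilde S-S_\xi(t_0))^2\ge c\tau^2r_n(f). \tag{5}$$
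*The infima are over all estimators, which may know the anchor. Further, a confidence interval that covers $S_\xi(t_0)$ with probability at least $3/4$ whenever $\|\xi\|\le\tau_0$ has expected length at least $c\,r_n(f)^{1/2}$ under the anchor.*

The anchor may have a constant $w$. Thus the price is paid for not knowing the mechanism, even when the data happen to be missing completely at random.

### 2.2. Estimation

Introduce two smooth nuisance functions,
$$m:=-\big(\ln[w(\cdot,0)f^C]\big)',\qquad q:=\frac{w(\cdot,0)f^C}{w(\cdot,1)S^C}.$$
Relation (1) gives, almost everywhere on $[0,1]$,
$$p_0'=-mp_0-qp_1,\qquad \lambda=\frac{qp_1}{p_0},\qquad v:=\frac1{w(\cdot,1)S^C}=\frac{qS}{p_0}. \tag{6}$$
The first equation is linear in $(m,q)$, and its coefficients are observable.

For $x=(x_0,\mu,\kappa)\in\mathcal H:=\mathbb R\times W^{\beta-1}\times W^\beta$, set
$$(Gx)(t):=x_0-\int_0^t(\mu p_0+\kappa p_1),\qquad Q_fx:=\kappa\in L^2,\qquad Q_Sx:=\int_0^{t_0}\frac{\kappa p_1}{p_0}.$$
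The true value $x_*:=(p_0(0),m,q)$ satisfies $\|x_*\|\le B$ and
$$Gx_*=p_0,\qquad Q_fx_*=q,\qquad Q_Sx_*=\Lambda(t_0). \tag{7}$$
A subsample of size $N$ gives the sample mean estimate
$$(\hat Gx)(t):=x_0-N^{-1}\sum_lA_l\big[(1-\Delta_l)\mu(V_l)+\Delta_l\kappa(V_l)\big]1(V_l\le t).$$

**Linear step.** To estimate $Qx_*$, start from an estimate $\hat Q$ of the operator $Q$ and take two fresh subsamples of size $N$. Compute $\hat G$ from the first. Let $\hat M$ attain $\hat{\mathcal R}:=\mathcal R_N(\hat Q,\hat G)$, and write $\hat My=\int_0^1\hat k(s)y(s)ds$, where the kernel $\hat k$ takes values in $L^2$ or $\mathbb R$. From the second subsample compute
$$\hat y:=N^{-1}\sum_lA_l(1-\Delta_l)1(V_l\le1)\,\hat k(V_l). \tag{8}$$

**Algorithm of density estimation.** The algorithm uses $\beta$ and $L$. Split the sample into halves, and in each half take six disjoint subsamples of size $N:=\lfloor n/12\rfloor$. Perform Steps 1–3 in each half.

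*Step 1.* Let $\hat Q$ be the estimate of $G$ from subsample 1. Apply the linear step to subsamples 2 and 3. Truncate the result to $[L^{-3},2L]$ and call it $\hat p_0$.

*Step 2.* Apply the linear step with $\hat Q=Q_f$ to subsamples 4 and 5. Truncate the result to $[0,2L^3]$ and call it $\hat q$. Denote the value $\hat{\mathcal R}$ by $\hat R$.

*Step 3.* From subsample 6 compute
$$\hat\Lambda(t):=N^{-1}\sum_lA_l\Delta_l1(V_l\le t)\frac{\hat q(V_l)}{\hat p_0(V_l)},\qquad \hat v:=\frac{\hat q}{\hat p_0}e^{-\hat\Lambda}.$$

*Step 4.* Let $\hat v_l$ be the function $\hat v$ from the half that does not contain observation $l$. For an orthonormal system $\varphi_0,\dots,\varphi_k$ on $[0,1]$, set
$$\hat\theta_j:=n^{-1}\sum_{l=1}^nA_l\Delta_l1(V_l\le1)\,\hat v_l(V_l)\varphi_j(V_l). \tag{9}$$

Define $\theta_j^*$ by (9) with $v$ in place of $\hat v_l$. This is the unbiased Fourier oracle-estimate of Efromovich and Fuksman (2024), written for a known nonconstant $w$.

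**Theorem 2.** *Let Assumptions 1 and 2 hold, $n\ge12$ and $\sum_j\varphi_j^2\le2n$. Then*
$$\sum_j\mathbb E(\hat\theta_j-\theta_j^*)^2\le BR_n(f),\qquad \mathbb E\Big\{\frac{\hat R}{R_n(f)}+\frac{R_n(f)}{\hat R}\Big\}\le B. \tag{10}$$
*Hence, for any rule $\Psi:\mathbb R^{k+1}\to L^2$ with Lipschitz constant $\ell$,*
$$\Big|\big(\mathbb E\|\Psi(\hat\theta)-f\|^2\big)^{1/2}-\big(\mathbb E\|\Psi(\theta^*)-f\|^2\big)^{1/2}\Big|\le B\ell\,R_n(f)^{1/2}. \tag{11}$$

The theorem covers up to $n$ elements of the cosine basis. The rule may be linear shrinkage, soft thresholding or blockwise James–Stein shrinkage, with nonrandom thresholds.

Next consider the survival function. In one half of the sample, use subsample 6 to compute
$$\hat Q_Sx:=N^{-1}\sum_lA_l\Delta_l1(V_l\le t_0)\,\kappa(V_l)/\hat p_0(V_l).$$
Apply the linear step with $\hat Q=\hat Q_S$ to subsamples 4 and 5. Set $\hat S:=e^{-\max(\hat y,0)}$ and $\hat r:=\hat{\mathcal R}+n^{-1+1/\beta}$.

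**Theorem 3.** *Under Assumptions 1 and 2 and for $n\ge12$,*
$$\mathbb E(\hat S-S(t_0))^2+\mathbb E\hat r\le Br_n(f).$$
*There is $B_0=B_0(\beta,L,t_0)$ such that, for every $\gamma\in(0,1)$, the interval $\hat S\pm(B_0\hat r/\gamma)^{1/2}$ has coverage at least $1-\gamma$ throughout $\mathcal M(\beta,L)$.*

Theorems 2 and 3, applied with $2L$, match Theorem 1 at every anchor and sample size. The statistician need not know whether the density is identified. The statistics $\hat R$ and $\hat r$ show how much can be learned from the data at hand.

## 3. The price for particular densities

### 3.1. Identification

Call $f$ *nowhere smooth* if there is no subinterval of $[0,1]$ on which it agrees almost everywhere with a function having $\beta-1$ square integrable weak derivatives. For instance, this holds almost surely if $\ln\lambda$ is a Brownian path.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Then $R_n(f)\to0$ if and only if $f$ is nowhere smooth. In that case, every model in $\bigcup_{L'}\mathcal M(\beta,L')$ with the same distribution of data has the same density on $[0,1]$. Otherwise, under Assumption 3, some model in $\mathcal M(\beta,2L)$ has the same distribution of data and a different density on $[0,1]$.*

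### 3.2. Hazard rates of exact smoothness

For $\alpha>0$, let $E(g,I)$ be the uniform distance on an interval $I$ from $g$ to polynomials of degree at most $\lfloor\alpha\rfloor$. The Hölder–Zygmund space $\mathcal C^\alpha$ has norm $\sup|g|+\sup_I|I|^{-\alpha}E(g,I)$; see DeVore and Lorentz (1993). For noninteger $\alpha$ it is the usual Hölder space. We say that $\lambda$ has *exact smoothness* $\alpha$ if
$$L^{-1}|I|^\alpha\le E(\lambda,I)\le L|I|^\alpha\quad\text{for all intervals }I\subset[0,1]. \tag{12}$$

**Theorem 5.** *Let $0<\alpha<\beta-1$. Functions that satisfy (12) for some $L$ form an open dense subset of $\mathcal C^\alpha$. Under Assumption 2 and (12),*
$$R_n(f)\asymp n^{-2/(2+\nu)},\qquad r_n(f)\asymp n^{-1+(\alpha+1)/\beta},\qquad\text{where }\ \nu:=\frac1\beta+\frac{2\alpha+2}{\beta-1-\alpha}. \tag{13}$$

**Corollary 1.** *Let $0<\alpha<\beta-1$ and let $L$ be sufficiently large. Over the models in $\mathcal M(\beta,L)$ that satisfy (12), the minimax MISE is of order*
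$$n^{-2\alpha/(2\alpha+1)}+n^{-2/(2+\nu)}.$$
*Suppose also that $\nu<1/\alpha$. Then, for any sequence of rules in Theorem 2 with bounded Lipschitz constants, the ratio of the maximal MISEs of $\Psi(\hat\theta)$ and $\Psi(\theta^*)$ over this class tends to one.*

Table 1 shows the rates. The rougher the density, the less smoothness of the mechanism is needed for MNAR to be asymptotically free of cost.

**Table 1.** Exponent $s$ of the minimax MISE $n^{-s}$. A star means that the oracle is matched.

| $\alpha$ | $\beta=3$ | $\beta=4$ | $\beta=5$ | $\beta=7$ | $\beta=17$ |
|---|---|---|---|---|---|
| 0.5 | 0.462 | 0.500* | 0.500* | 0.500* | 0.500* |
| 1 | 0.316 | 0.471 | 0.566 | 0.667* | 0.667* |
| 2 | not covered | 0.242 | 0.385 | 0.549 | 0.800* |

### 3.3. Seasonal hazard rates

Section 2 is also informative for smooth densities, which by Theorem 4 are generally not identified.

**Proposition 1.** *Let Assumption 2 hold with $\lambda(t)=\lambda_0(t)[1+a\sin(2\pi t/h)]$. Here $0<a\le1/2$, $1/h$ is an integer, $\lambda_0\ge1/L$ and $\|\lambda_0\|_\beta\le L$. Then*
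$$r_n(f)\le Ba^{-2}\big(h^{2\beta-2}+n^{-1}h^{-2}\big).$$

Thus a short cycle in the hazard rate, not shared by the missing mechanism or the censoring, makes the interval of Theorem 3 short in large samples. The procedure does not need to know that the cycle exists.

## 4. Proofs

We use that $W^k$ for $k\ge1$ and $\mathcal C^\alpha$ are Banach algebras of continuous functions. We begin with properties of (2).

**Lemma 1.**

*(i) $\mathcal R_n(J',K')\le3(1+n\|K'-K\|^2)\mathcal R_n(J,K)+3\|J'-J\|^2$.*

*(ii) If $U_1,U_2,\Phi$ and their inverses have norms at most $B$, then $\mathcal R_n(U_1J\Phi,U_2K\Phi)\asymp\mathcal R_n(J,K)$.*

*(iii) If $\sum_i\|\xi_i\|^2\le B$ and the $K\xi_i$ are orthogonal with $\|K\xi_i\|^2\le B/n$, then $\mathcal R_n(J,K)\ge c\sum_i\|J\xi_i\|^2$.*

*(iv) Under Assumption 2, $\min(R_n(f),r_n(f))\ge cn^{-1+1/\beta}$.*

**Proof.** For (i), use
$$\|J'-MK'\|\le\|J-MK\|+\|J'-J\|+\|M\|_{HS}\|K'-K\|.$$
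For (ii), replace $M$ by $U_1MU_2^{-1}$. For (iii), write $J\xi_i=(J-MK)\xi_i+MK\xi_i$ and note that $\sum_i\|MK\xi_i\|^2\le Bn^{-1}\|M\|_{HS}^2$.

For (iv), fix a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\beta$. Extend $\lambda$ from $[0,1]$ by zero, and extend $\Lambda$ as its primitive. Let $\lambda_h$ and $\Lambda_h$ be their convolutions with the kernel at bandwidth $h\le1$. With $\alpha=0$ we have
$$|\Lambda_h-\Lambda|\le Bh^{\alpha+1},\qquad|\lambda_h^{(j)}|\le B\varepsilon^{-j/(\beta-1)}\ \ (0\le j\le\beta-1),\qquad\varepsilon:=h^{\beta-1-\alpha}. \tag{14}$$
Whenever (14) holds, take $h=n^{-1/(2\beta)}$ and $\xi=\varepsilon(\Lambda_h,1)$. Then $\|\xi\|\le B$ and $\|K\xi\|\le Bh^\beta=Bn^{-1/2}$. Also $\|J_f\xi\|=\varepsilon$ and $J_S\xi\ge c\varepsilon$. Part (iii) gives
$$\min(R_n(f),r_n(f))\ge cn^{-1+(\alpha+1)/\beta}. \tag{15}$$
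The lemma is proved.

**Proof of Theorem 1.** The perturbations (4) tilt the observed distribution by a linear function of $\xi$. We complete them to full models, find a least favorable covariance for $\xi$, and apply the van Trees inequality. It suffices to consider the partial missing model, which is the more informative one.

*The models.* On $[0,1]$,
$$S_\xi(t)=S(t)e^{-\int_0^tg\lambda},\qquad f_\xi(t)=(1+g(t))f(t)e^{-\int_0^tg\lambda}.$$
For small $\tau_0$, the bounds in Assumptions 1 and 2 hold with $2L$, and $w_\xi<1$.

On $(1,\infty)$, multiply the subdensity of $V$ on $\{\Delta=\delta\}$ by a constant $c_\delta$, and divide $w(\cdot,\delta)$ by $c_\delta$. Choose $c_\delta$ so that $\mathbb P(\Delta=\delta)$ keeps its anchor value. Assumption 3 gives $|c_\delta-1|\le B\|\xi\|$, so $w_\xi<1$ there too.

As in Tsiatis (1975), these subdensities are generated by independent lifetimes. Their hazard rates are the subdensities divided by the new survival function of $V$. Beyond the support of $V$ we keep the anchor hazards. The new hazards are within constant factors of the old ones, so both lifetimes are finite.

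The recorded lifetimes now have subdensities $p_\delta e^{K\xi}$ on $[0,1]$ and $p_\delta$ on $(1,\infty)$. The remaining two outcomes have probabilities
$$P_\xi(A=0,\Delta=\delta)=P_0(A=0,\Delta=\delta)-\int_0^1p_\delta(e^{K\xi}-1)\ge c.$$
Hence the Fisher information of one observation at $\xi$, in a direction $\eta$, is at most $B\|K\eta\|^2$. Likewise, the $\chi^2$ divergence of one observation under $P_\xi$ from $P_0$ is at most $B\|K\xi\|^2$.

Multiplication by $1+g$ is boundedly invertible on $W^\beta$ and on $L^2$. Lemma 1(ii) therefore shows that the prices at $f_\xi$ and $f$ are comparable.

*A least favorable covariance.* Let $J$ be $J_f$ or $J_S$. For a nonnegative finite rank operator $\Omega$ with trace at most one, set
$$F(M,\Omega):=\operatorname{tr}\big[(J-MK)\Omega(J-MK)^*\big]+n^{-1}\|M\|_{HS}^2.$$
Its supremum over $\Omega$ is the criterion in (2). Comparison with $M=0$ restricts all minimizations to the weakly compact ball $\|M\|_{HS}^2\le n\|J\|^2$. The function $F$ is convex and weakly lower semicontinuous in $M$, and continuous and affine in $\Omega$. The minimax theorem (Sion, 1958) gives an $\Omega$ with $\min_MF(M,\Omega)\ge\mathcal R_n(J,K)/2$.

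Write $\Omega=XX^*$, where $Xs=\sum_{i=1}^ks_i\xi_i$ with orthogonal $\xi_i$ and $\sum_i\|\xi_i\|^2\le1$. Minimizing the quadratic function $F(\cdot,\Omega)$ yields
$$\operatorname{tr}\big[JX(\mathrm{Id}+nX^*K^*KX)^{-1}X^*J^*\big]\ge\mathcal R_n(J,K)/2. \tag{16}$$

*The Bayes bound.* Let $s_1,\dots,s_k$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$, and put $\xi=\tau Xs$. Then $\|\xi\|\le\tau$.

The matrix van Trees inequality states that $\mathbb E(\hat s-s)(\hat s-s)^\top$ dominates the inverse of the sum of the prior information and the average sample information (Van Trees, 1968; Gill and Levit, 1995). The former is $\pi^2\mathrm{Id}$, and the latter is at most $BnX^*K^*KX$. By (16), every estimator $\hat s$ satisfies
$$\mathbb E\|\tau JX(\hat s-s)\|^2\ge c\tau^2\mathcal R_n(J,K).$$

Because $\lambda=f/S$, $\lambda\ge1/L$ and $|S_\xi-S_{\xi'}|\le\|f_\xi-f_{\xi'}\|$, we have
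$$\|J_f(\xi-\xi')\|\le B\|f_\xi-f_{\xi'}\|.$$
Also $|J_S(\xi-\xi')|\le B|S_\xi(t_0)-S_{\xi'}(t_0)|$. Given $\tilde f$ or $\tilde S$, let $\hat s\in[-1,1]^k$ index the nearest member of the family. This at most doubles the error, and (5) follows.

*Confidence intervals.* For the scalar target, minimization in (2) gives
$$r_n(f)=J_S(\mathrm{Id}+nK^*K)^{-1}J_S^*=\max\big\{(J_S\xi)^2:\ \|\xi\|^2+n\|K\xi\|^2\le1\big\}.$$
Take a maximizer $\xi$. By the $\chi^2$ bound, samples from $P_0$ and $P_{\tau\xi}$ are within total variation $1/4$ for a small constant $\tau$. Under $P_0$ the interval then contains both $S(t_0)$ and $S_{\tau\xi}(t_0)$ with probability at least $1/4$. These values differ by at least $c\,r_n(f)^{1/2}$. Theorem 1 is proved.

The next lemma connects the observable operator $G$ with the operator $K$ of the lower bound.

**Lemma 2.** *Under Assumptions 1 and 2, with $N=\lfloor n/12\rfloor\ge1$,*
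$$\mathcal R_N(Q_f,G)\asymp R_n(f),\qquad\mathcal R_N(Q_S,G)\asymp r_n(f),\qquad\mathcal R_N(G,G)\le Bn^{-2\beta/(2\beta+1)}.$$

**Proof.** Define
$$\Phi(x_0,\mu,\kappa):=\Big(\frac{x_0}{p_0(0)}-\int_0^\cdot\mu,\ \frac\kappa q\Big),\qquad Uz:=p_0z-\int_0^\cdot p_0'z.$$
The operator $\Phi:\mathcal H\to W^\beta\times W^\beta$ and its inverse have norms at most $B$. By (6), $|p_0'|\le B$, and $L^{-3}\le p_0\le2L$. Hence $U$ and its inverse $U^{-1}y=y/p_0-\int_0^\cdot(1/p_0)'y$ have norms at most $B$ on $L^2$.

For $z=K\Phi x$, relation (6) gives $p_0z'=-\mu p_0-\kappa p_1$, and $p_0(0)z(0)=x_0$. Integration by parts shows that $G=UK\Phi$. Further, $Q_f=qJ_f\Phi$ and $Q_S=J_S\Phi$. Lemma 1(ii) and $n/N\le24$ prove the first two claims.

Apart from a rank one term, $G$ is the composition of $x\mapsto-(\mu p_0+\kappa p_1)$ with integration. The $j$th singular values of these two operators are at most $Bj^{1-\beta}$ and $Bj^{-1}$. Thus the $j$th singular value of $G$ is at most $Bj^{-\beta}$. Take for $M$ the projection on the first $j$ left singular vectors of $G$. This gives $\mathcal R_N(G,G)\le Bj^{-2\beta}+j/N$, and it remains to choose $j\asymp n^{1/(2\beta+1)}$. The lemma is proved.

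**Proof of Theorem 2.** We first analyze the linear step. Let $D$ be the larger of the uniform errors of the two empirical subdistribution functions that enter $\hat G$. Since $\beta\ge2$, integration by parts gives $\|\hat G-G\|\le BD$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(D>u)\le4e^{-2Nu^2}$. Therefore
$$Z:=1+N\|\hat G-G\|^2\quad\text{satisfies}\quad\mathbb EZ^2\le B.$$

Given $(\hat Q,\hat G)$, the statistic (8) has mean $\hat Mp_0=\hat MGx_*$ and total variance at most $2LN^{-1}\|\hat M\|_{HS}^2$. Its bias is controlled by the identity
$$Qx_*-\hat MGx_*=(Q-\hat Q)x_*+(\hat Q-\hat M\hat G)x_*+\hat M(\hat G-G)x_*.$$
Consequently
$$\mathbb E\{\|\hat y-Qx_*\|^2\mid\hat Q,\hat G\}\le B\big(Z\hat{\mathcal R}+\|\hat Q-Q\|^2\big). \tag{17}$$
Lemma 1(i) gives $\hat{\mathcal R}\le3Z\mathcal R_N(Q,G)+3\|\hat Q-Q\|^2$. As $Z$ and $\hat Q$ are independent,
$$\mathbb E\|\hat y-Qx_*\|^2+\mathbb E\hat{\mathcal R}\le B\big(\mathcal R_N(Q,G)+\mathbb E\|\hat Q-Q\|^2\big). \tag{18}$$

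In Step 1, $\mathbb E\|\hat Q-G\|^2\le B/n$. In Step 2, the operator $Q_f$ is known. The truncation intervals contain the true values of $p_0$ and $q$. So (7), (18) and Lemma 2 give
$$\mathbb E\|\hat p_0-p_0\|^2\le Bn^{-2\beta/(2\beta+1)},\qquad\mathbb E\|\hat q-q\|^2\le BR_n(f). \tag{19}$$
By Lemma 1(iv), $n^{-2\beta/(2\beta+1)}\le n^{-1+1/\beta}\le BR_n(f)$. Hence the bounded function $\hat q/\hat p_0$ estimates $q/p_0$ with MISE at most $BR_n(f)$.

Given this function, $\hat\Lambda(t)$ has mean $\int_0^t\hat qp_1/\hat p_0$ and variance at most $B/n$. Using (6), we obtain $\sup_t\mathbb E(\hat\Lambda(t)-\Lambda(t))^2\le BR_n(f)$, and then
$$\mathbb E\|\hat v-v\|^2\le BR_n(f).$$

Now split $\hat\theta-\theta^*$ into the contributions of the two halves, and analyze each conditionally on the other half. By Bessel's inequality, the squared norm of its conditional mean is at most $\|(\hat v-v)p_1\|^2$. Its total conditional variance is at most
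$$n^{-1}\int_0^1(\hat v-v)^2p_1\sum_j\varphi_j^2\le B\|\hat v-v\|^2.$$
This proves the first part of (10), and Minkowski's inequality gives (11).

Finally, Lemma 1(i), applied in both directions, shows that $\hat R/\mathcal R_N(Q_f,G)$ lies between $1/(3Z)$ and $3Z$. With Lemma 2 this gives the second part of (10). Theorem 2 is proved.

**Proof of Theorem 3.** Given $\hat p_0$, the functional $\hat Q_S$ is an average of $N$ independent bounded elements of the dual of $\mathcal H$. Its mean differs from $Q_S$ by at most $B\|\hat p_0-p_0\|$. By (19) and Lemma 1(iv),
$$\mathbb E\|\hat Q_S-Q_S\|^2\le Bn^{-1+1/\beta}\le Br_n(f).$$
Since $|\hat S-S(t_0)|\le|\hat y-\Lambda(t_0)|$, the risk bound follows from (18) and Lemma 2.

Divide (17) by $\hat r$ and take expectations. This gives
$$\mathbb E\{(\hat S-S(t_0))^2/\hat r\}\le B\big(\mathbb EZ+n^{1-1/\beta}\mathbb E\|\hat Q_S-Q_S\|^2\big)\le B_0.$$
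Markov's inequality gives the coverage. Theorem 3 is proved.

**Proof of Theorem 4.** The operator $K$ has a nontrivial kernel exactly when $g\lambda\in W^{\beta-1}$ for some nonzero $g\in W^\beta$. If so, $\lambda$ has $\beta-1$ square integrable derivatives on a closed interval where $g\ne0$. Conversely, if $\lambda$ has this smoothness on an interval, a smooth bump $g$ supported there works. The formulas $f=\lambda e^{-\Lambda}$ and $\lambda=f/S$ show that $f$ and $\lambda$ have this smoothness on the same intervals. Thus $K$ is injective if and only if $f$ is nowhere smooth.

Suppose that $K$ is injective, so that $K^*$ has dense range. The compact operator $J_f$ is a norm limit of finite sums $\sum_i\langle\cdot,e_i\rangle g_i$, and each $e_i$ can be approximated by some $K^*y_i$. Hence $\|J_f-MK\|$ can be made arbitrarily small with $M$ of finite rank, and $R_n(f)\to0$.

In this case $G=UK\Phi$ is injective too. Two models with the same $p_0,p_1$ have the same $G$, and by (7) the same $x_*$. By (6) they have the same $\lambda$ on $[0,1]$.

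Suppose instead that $K\xi=0$ with $\|\xi\|=1$. Then $g\ne0$ and $R_n(f)\ge\|g\|^2$ for all $n$. Under Assumption 3, the model $P_{\tau_0\xi}$ has the same distribution of data as the anchor and a different density. Theorem 4 is proved.

For explicit upper bounds we use local least squares followed by smoothing.

**Lemma 3.** *Let $0\le\lambda\le B$, and partition $[0,1]$ into cells $I=[t_I,t_I+h]$. Suppose that for some $\sigma>0$, all cells, and all polynomials $P_1,P_2$ of degree less than $\beta$,*
$$\Big\|P_1-\int_{t_I}^\cdot P_2\lambda\Big\|_{L^2(I)}\ge\sigma\|P_2\|_{L^2(I)}. \tag{20}$$
*Then, whenever $1/H$ is an integer,*
$$R_n(f)\le B\big[H^{2\beta}+\sigma^{-2}(h^{2\beta}+(nH)^{-1})\big],\qquad r_n(f)\le B\sigma^{-2}(h^{2\beta}+n^{-1}).$$

**Proof.** Taking $P_1=0$ shows that $\sigma\le B$. On each cell, project $z\in L^2$ on the functions $P_1-\int_{t_I}^\cdot P_2\lambda$, and let $M_hz$ equal the resulting $P_2$. By (20), $M_h$ is well defined and $\|M_h\|\le1/\sigma$.

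Taylor expansion on each cell writes $K\xi$ as such a function plus a remainder, with $P_2$ the Taylor polynomial of $g$. The remainder and $g-P_2$ both have $L^2[0,1]$-norm at most $Bh^\beta\|\xi\|$. Thus
$$\|J_f-M_hK\|\le Bh^\beta/\sigma.$$

Let $\Pi$ be the projection on piecewise polynomials of degree less than $\beta$ with mesh $H$. It has rank $\beta/H$, and $\|g-\Pi g\|\le BH^\beta\|g\|_\beta$. For $R_n(f)$ use $M=\Pi M_h$, which has $\|M\|_{HS}^2\le\beta/(H\sigma^2)$. For $r_n(f)$ use $Mz=\int_0^{t_0}\lambda M_hz$. The lemma is proved.

**Proof of Theorem 5.** *Genericity.* The map $\lambda\mapsto\inf_I|I|^{-\alpha}E(\lambda,I)$ is Lipschitz on $\mathcal C^\alpha$, so the set where it is positive is open.

For density, take compactly supported orthonormal wavelets $\psi_{jk}$ of regularity above $\alpha$ that annihilate polynomials of degree $\lfloor\alpha\rfloor$. Use those supported in $[0,1]$. Add to $\lambda$ the series $\eta\sum\pm2^{-j(\alpha+1/2)}\psi_{jk}$, with the signs of $\int\lambda\psi_{jk}$. This series has $\mathcal C^\alpha$-norm at most $B\eta$, and each new coefficient has modulus at least $\eta2^{-j(\alpha+1/2)}$.

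Every interval $I$ contains the support of some $\psi_{jk}$ with $2^{-j}\ge c|I|$. The corresponding coefficient is at most $B2^{-j/2}E(\cdot,I)$ in modulus. So the new function satisfies $E(\cdot,I)\ge c\eta|I|^\alpha$.

*Upper bounds.* We verify (20) with $\sigma=ch^{\alpha+1}$. On a cell write
$$\lambda(t_I+hy)=P(y)+h^\alpha z(y),\qquad 0\le y\le1,$$
where $P$ is the best approximating polynomial. Then $|z|\le L$, and $z$ satisfies (12). By the Arzelà–Ascoli theorem, such functions $z$ form a compact subset of $C[0,1]$.

After rescaling, it suffices to bound from below the $L^2$ distance from $\int_0^\cdot P_2z$ to polynomials of degree at most $2\beta$, over these $z$ and $\|P_2\|=1$. This distance is a continuous function on a compact set. If it vanished, $P_2z$ would be a polynomial, and $z$ would be infinitely differentiable on some interval. On its subintervals $E(z,I)=O(|I|^{\lfloor\alpha\rfloor+1})$, which contradicts (12). So (20) holds.

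Choose $h$ and $H$, reciprocals of integers, so that
$$\varepsilon:=h^{\beta-1-\alpha}\asymp H^\beta\asymp n^{-1/(2+\nu)}.\qquad\text{Then}\quad nH\varepsilon^2h^{2\alpha+2}\asymp1. \tag{21}$$
Lemma 3 gives $R_n(f)\le B\varepsilon^2$. With $h\asymp n^{-1/(2\beta)}$ instead, it gives the upper bound for $r_n(f)$.

*Lower bounds.* Extend $\lambda$ to the real line with $\mathcal C^\alpha$-norm at most $B$, and smooth it as in Lemma 1. Local polynomial approximation gives $|\Lambda_h-\Lambda|\le Bh^{\alpha+1}$ and $|\lambda_h^{(\beta-1)}|\le Bh^{\alpha+1-\beta}$. Since $|\lambda_h|\le B$, the Landau–Kolmogorov interpolation inequality yields (14). Then (15) is the lower bound for $r_n(f)$.

For $R_n(f)$ use (21), and divide $[0,1]$ into intervals $[t_i,t_i+H]$. Fix a three-dimensional space of smooth functions compactly supported in $(0,1)$. For each $i$ choose in it $\phi_i$, with $\|\phi_i\|=1$, such that
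$$g_i(t):=\varepsilon\phi_i((t-t_i)/H)\quad\text{satisfies}\quad\int g_i\lambda=\int g_i\lambda_h=0.$$
Put $\rho_i:=\int_0^\cdot g_i\lambda_h$ and $\xi_i:=(\rho_i,g_i)$. Both $\xi_i$ and $K\xi_i$ are supported in the $i$th interval.

We have $H^{-1}\le B\varepsilon^{-1/\beta}\le B\varepsilon^{-1/(\beta-1)}$. By (14) and the Leibniz rule, all derivatives of $g_i$ and $\rho_i$ up to order $\beta$ are bounded by $B$. Hence $\sum_i\|\xi_i\|^2\le B$. Integration by parts gives
$$K\xi_i=g_i(\Lambda_h-\Lambda)-\int_0^\cdot g_i'(\Lambda_h-\Lambda),$$
and so $\|K\xi_i\|^2\le BH\varepsilon^2h^{2\alpha+2}\le B/n$. Lemma 1(iii) yields $R_n(f)\ge c\sum_i\|g_i\|^2=c\varepsilon^2$. Theorem 5 is proved.

**Proof of Corollary 1.** In this class $f=\lambda e^{-\Lambda}$ is bounded in $\mathcal C^\alpha$. Take the orthonormal piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on $\lceil n^{1/(2\alpha+1)}\rceil$ equal cells. The oracle projection estimator has MISE at most $Bn^{-2\alpha/(2\alpha+1)}$. Relations (11) and (13) give the upper bound.

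For large $L$ there is an anchor that satisfies (12) and Assumptions 1–3 with $L/2$. Indeed, take a positive hazard rate supplied by Theorem 5, an exponential tail for $T$, an exponential $C$, and $w=1/2$. If $g$ is small in $\mathcal C^\alpha$, then $(1+g)\lambda$ satisfies (12) with $L$. Since $W^\beta$ embeds in $\mathcal C^\alpha$, Theorem 1 with a small constant $\tau$ gives the lower bound $cn^{-2/(2+\nu)}$.

Next keep $w$ and $f^C$ fixed and known. Take $H\asymp n^{-1/(2\alpha+1)}$ and bumps $g_i$ as above, now of amplitude $\eta H^\alpha$ and subject only to $\int g_i\lambda=0$. For small $\eta$, the hazards $(1+\sum_i\pm g_i)\lambda$ stay in the class. The $i$th sign alone determines $f$ and $S$ on the $i$th interval, and it does not affect them elsewhere.

Changing one sign changes the density by at least $c\eta^2H^{2\alpha+1}$ in squared norm. It changes the distribution of $(V,\Delta)$, and hence of one observation, by at most $B\eta^2H^{2\alpha+1}$ in $\chi^2$ divergence. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives the lower bound $cn^{-2\alpha/(2\alpha+1)}$, which also applies to the oracle.

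If $\nu<1/\alpha$, then $R_n(f)=o(n^{-2\alpha/(2\alpha+1)})$ uniformly over the class. The last assertion now follows from (11). Corollary 1 is proved.

**Proof of Proposition 1.** Multiplication by $\lambda_0$ is boundedly invertible on $W^\beta$, so by Lemma 1(ii) we may take $\lambda_0=1$. The function $P_2(y)\sin(2\pi y)$ is not a polynomial unless $P_2=0$. The compactness argument in the proof of Theorem 5 then gives (20) with $\sigma=cah$. Lemma 3 completes the proof.

## 5. Conclusion

For a smooth unknown mechanism, the cost of MNAR is determined by the underlying hazard rate. This cost is locally unavoidable, is attained by one data-driven procedure, and can be estimated. The censored observations supply the information needed to learn the correction. For a generic Hölder hazard rate and a sufficiently smooth mechanism, the oracle is matched without an instrument or an extra sample.

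The results have limitations. The constants in the price are not sharp, $\beta$ and $L$ are assumed known, and the procedure has not been studied numerically. Assumption 1 is also substantive, since it asks availability to be smooth in the recorded value $V$. If availability were instead a function $u(T)$ of the latent lifetime, then $w(t,0)=\int_t^\infty uf/S(t)$ would in general be only one order smoother than $f$.

Open topics include (i) the sharp constant when the price dominates the oracle risk, (ii) adaptation of point estimators to $\beta$, (iii) finite-dimensional implementation of (2), and (iv) extensions to covariates and left truncation.
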